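# Identification of Negative Transfers from Small Task Subsets: The Optimal Subset Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for detecting negative transfer train on small subsets of source tasks and then make decisions about much larger subsets. Existing analyses do not say when the small runs contain enough information for this. We answer the question for least-squares multitask learning, in any dimension and with no distributional assumption. Suppose the curvatures of the tasks differ by at most a factor $\kappa$, and the target loss is observed on subsets of at most $\alpha$ tasks. We prove that the minimax error for predicting larger subsets is $\exp(-\Theta(\alpha/\kappa))$. Hence subsets of size $\Theta(\kappa\log(1/\epsilon))$ are necessary and sufficient to identify every transfer effect of magnitude $\epsilon$. The upper bound combines linear surrogate models fitted at several subset sizes. It also recovers all full-scale leave-one-task-out effects from linearly many small runs. The lower bound holds even when every small subset is evaluated exactly. In particular, for $\alpha\le\kappa$, two collections of source tasks can agree on all subsets of size at most $\alpha$, while their $2\alpha$ tasks together help the target by a constant in one case and hurt it by a constant in the other. The threshold $\alpha\asymp\kappa$ extends to all smooth, strongly convex losses. Exponential accuracy extends to every learner that depends analytically on its task weights.

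## 1 Introduction

Multitask learning (MTL) trains a target task jointly with source tasks (Caruana, 1997). A set of sources causes *negative transfer* if the target does worse with it than without it. With $k$ sources there are $2^k$ sets to consider, and the large ones are the most expensive to try.

A common response is to measure small sets and extrapolate. Standley et al. (2020) predict a group's performance from models trained on pairs, and Fifty et al. (2021) average pairwise affinities. Li, Nguyen and Zhang (2023) found that such averages miss higher-order transfers. They instead fit a linear surrogate model to random subsets of a fixed size $\alpha$ and threshold its coefficients. This is also an extrapolation: on one dataset, runs with 15 sources are used to select 160. Their general guarantee concerns estimating the best linear fit at size $\alpha$, and says nothing about other sizes.

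This paper asks how many tasks must be trained together before the behavior of larger groups can be predicted, by any surrogate. We study the pooled least-squares model of Li et al., without their assumption of isotropic Gaussian features. The task Hessians may be arbitrary matrices between $I$ and $\kappa I$. Let $\mathcal E(\alpha,\kappa)$ be the best worst-case error of a predictor that sees the target loss of every subset of size at most $\alpha$. Our main result is that, for absolute constants $c,C>0$,

$$c\,e^{-C\alpha/\kappa}\ \le\ \mathcal E(\alpha,\kappa)\ \le\ C\,e^{-c\alpha/\kappa}\qquad\text{for all }\alpha\ge1,\ \kappa\ge2. \tag{1}$$

*The first part of the argument* constructs a predictor. We average runs at a few sampling rates and combine the averages with signed weights, as in Richardson extrapolation. Plain averaging needs subsets of size about $\kappa/\epsilon$ to reach error $\epsilon$. The combination needs size $O(\kappa\log(1/\epsilon))$, whatever the dimension and the number of tasks.

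*The second part* shows that no predictor does better. This is the harder direction. The target loss is a rational function of the task indicators, so exact observations might be expected to reveal much more than noisy ones. We build tasks whose joint solution changes abruptly at a chosen subset size. We then superpose many such constructions until their effects cancel exactly on all small subsets.

**Summary of Contributions.** First, we determine the minimax error (1), and with it the subset size needed to identify negative transfers. Second, we show that $k\cdot\mathrm{poly}(1/\epsilon)$ small runs recover the effect of each source in the presence of all the others. Third, we extend the threshold and the exponential accuracy beyond least squares. The paper is theoretical and has no experiments.

**Organization.** Section 2 gives the predictor and Section 3 the lower bound. Section 4 treats other learners. Sections 5 and 6 discuss related work and open questions. Appendix A contains the proofs.

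## 2 Predicting Large Subsets Using Extrapolated Surrogate Models

This section defines the problem, constructs the predictor, and bounds its error.

### 2.1 Preliminaries

**Problem Setup.** Task $0$ is the target and tasks $1,\dots,k$ are the sources. Task $i$ has training loss $L_i(\beta)=\|X_i\beta-y_i\|^2$, and we set $H_i=X_i^\top X_i$. A ridge penalty can be included as extra rows of $X_i$. For $T\subseteq[k]$, write $T^+=T\cup\{0\}$ and define

$$\beta_T=\arg\min_\beta\sum_{i\in T^+}L_i(\beta),\qquad f(T)=\|\tilde X\beta_T-\tilde y\|^2,$$

where $(\tilde X,\tilde y)$ is the target's validation set. An instance is *$\kappa$-regular* if

$$I\preceq H_i\preceq\kappa I,\quad \|y_i\|\le1\quad(0\le i\le k),\qquad \|\tilde X\|\le1,\quad\|\tilde y\|\le1 .$$

Norms are Euclidean or spectral. The dimension is arbitrary, and the $H_i$ need not commute. Fitted values are a projection of the labels, so $\|\beta_T\|\le1$ and $0\le f\le4$. The letters $c,C$ denote positive absolute constants that may change between lines.

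**Positive vs. Negative Transfer.** A set $S$ transfers negatively if $f(S)>f(\emptyset)$ and positively if $f(S)<f(\emptyset)$. Its *margin* is $|f(S)-f(\emptyset)|$.

**Predictors.** A predictor of order $\alpha$ maps the table $\{f(T):|T|\le\alpha\}$ to estimates $\hat f(S)$. This covers every surrogate model and every adaptive sampling scheme that uses only the outcomes of such runs. We define

$$\mathcal E(\alpha,\kappa)=\sup_k\ \inf_{\hat f}\ \sup_{\kappa\text{-regular instances}}\ \max_{S\subseteq[k]}|\hat f(S)-f(S)| .$$

**Example 2.1.** Let $X_0=\tilde X=I$ and $y_0=\tilde y=0$. For $i\ge1$, let $X_i=(I+(\kappa-1)e_ie_i^\top)^{1/2}$ and $y_i=e_i$. Then $f(T)=\kappa|T|/(|T|+\kappa)^2$. A linear surrogate fits each subset size perfectly. Yet when $\kappa\le\alpha\ll k$, the average at size $\alpha$ misses $f([k])$ by order $\kappa/\alpha$.

### 2.2 Constructing the Extrapolated Surrogate Model

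Fix $S$ with $s=|S|>\alpha$. For $x>0$, let $T$ contain each task of $S$ independently with probability $q=1/(1+sx)$. The expected size $t=qs$ satisfies $x=1/t-1/s$, so the full set corresponds to $x=0$.

Put $f_\alpha(T)=f(T)\mathbf 1\{|T|\le\alpha\}$, so that oversized draws are never trained. Define

$$\mu(x)=\mathbb E f_\alpha(T),\qquad \theta_i(x)=\mathbb E[f_\alpha(T)\mid i\in T]-\mathbb E[f_\alpha(T)\mid i\notin T].$$

The $\theta_i(x)$ are the relevance scores of the best linear surrogate, with an intercept, at this sampling rate. For a degree $d$ and $0\le l\le d$, take the Chebyshev nodes and Lagrange weights

$$x_l=\frac{3+\cos(l\pi/d)}{\alpha},\qquad \lambda_l=\prod_{m\ne l}\frac{x_m}{x_m-x_l}.$$

Every polynomial $p$ of degree at most $d$ satisfies $p(0)=\sum_l\lambda_lp(x_l)$. The weights alternate in sign. Hence $\sum_l|\lambda_l|$ equals the degree-$d$ Chebyshev polynomial evaluated at $3$, which is at most $6^d$. With $q_l=1/(1+sx_l)$, the prediction and the extrapolated scores are

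$$g(S)=\sum_l\lambda_l\,\mu(x_l),\qquad \vartheta=\sum_l\lambda_l\,q_l\,\theta(x_l). \tag{2}$$

Algorithm 1 gives unbiased estimates of both.

> **Algorithm 1: Extrapolation from small subsets**
>
> **Input:** a set $S$; size limit $\alpha$; degree $d$; number of samples $n$.
>
> 1. For each $l=0,\dots,d$, draw $n$ subsets $T\subseteq S$ at rate $q_l$ and evaluate $f_\alpha(T)$.
> 2. Let $\hat\mu_l$ be the average of $f_\alpha(T)$, and let $\hat\vartheta_{l,i}$ be the average of $f_\alpha(T)(\mathbf 1\{i\in T\}-q_l)/(1-q_l)$.
> 3. Return $\hat g=\sum_l\lambda_l\hat\mu_l$ and $\hat\vartheta=\sum_l\lambda_l\hat\vartheta_l$.

### 2.3 Accuracy and Sample Complexity

Let $\Delta_i=f(S)-f(S\setminus\{i\})$ be the effect of task $i$ at full scale. The natural scale of the vector $\Delta$ is $\sqrt{\kappa/s}$: Appendix A.1 shows that $\|\Delta\|\le4\sqrt{2\kappa/s}$.

**Theorem 2.2.** *There is an absolute constant $C_0$ with the following property. If $d\ge2$ is even and $\alpha\ge C_0\kappa d$, then for every $\kappa$-regular instance and every $S$ of size $s>\alpha$,*

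$$|g(S)-f(S)|\le C2^{-d},\qquad \|\vartheta-\Delta\|\le C2^{-d}\sqrt{\alpha/s}.$$

*The root mean squared sampling errors of $\hat g$ and $\hat\vartheta$ are at most $4\cdot6^d/\sqrt n$ and $6^d\sqrt{8\alpha/n}$.*

Taking $d\asymp\log(1/\epsilon)$ and $\alpha=\lceil C_0\kappa d\rceil$ gives three consequences.

- The performance of any given set is predicted to error $\epsilon$ with $\mathrm{poly}(1/\epsilon)$ runs. Neither the number nor the size of the runs depends on $k$.
- All leave-one-task-out effects are recovered to Euclidean error $\epsilon\sqrt{\kappa/s}$ with $s\cdot\mathrm{poly}(1/\epsilon)$ runs.
- Given the full table of small subsets, minimizing the predictions selects a set within $2\epsilon$ of the best of all $2^k$ sets. This last statement is not a claim about running time.

**Proof Overview.** We approximate $f$ by a single polynomial in the importance-weighted indicators $\mathbf 1_{T^+}/q$. In high dimension, a sampled Hessian need not be spectrally close to the full one. We therefore control the approximation only in mean square, which allows a bound free of the dimension.

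**Lemma 2.3.** *In the setting of Theorem 2.2, there is a polynomial $\Phi$ of degree at most $d$ on $\mathbb R^{S^+}$ such that:*

1. *$\Phi(\mathbf 1_{S^+})=f(S)$;*
2. *$\|f_\alpha(T)-\Phi(\mathbf 1_{T^+}/q)\|_{L^2}\le C12^{-d}$ for every $x\in[2/\alpha,4/\alpha]$;*
3. *$\sum_{i\in S}\big(f(S\setminus\{i\})-\Phi(\mathbf 1_{S^+\setminus\{i\}})\big)^2\le C4^{-d}\kappa/s$.*

The next lemma says that extrapolation is exact for polynomials.

**Lemma 2.4.** *Let $\Phi$ have degree at most $d$. The mean of $\Phi(\mathbf 1_{T^+}/q)$, and $q$ times its $i$-th relevance score, are polynomials in $x$ of degree at most $d$. Their values at $x=0$ are $\Phi(\mathbf 1_{S^+})$ and $\Phi(\mathbf 1_{S^+})-\Phi(\mathbf 1_{S^+\setminus\{i\}})$, respectively.*

The weights in (2) enlarge the approximation error by at most $6^d$, which gives the theorem. See Appendix A.1.

## 3 Limits of Identification from Small Subsets

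We now show that the subset size in Theorem 2.2 is optimal up to a constant factor.

### 3.1 Indistinguishable Instances with Opposite Transfers

**Theorem 3.1.** *Let $\kappa\ge2$, $\alpha\ge1$ and $k\ge2\alpha$, and let $S\subseteq[k]$ have size $2\alpha$. There are two $\kappa$-regular instances, with the same target training and validation data, whose performances satisfy*

$$f^+(T)=f^-(T)\quad\text{for all }|T|\le\alpha,$$

$$f^\pm(S)-f^\pm(\emptyset)=\pm\delta,\qquad \delta\ge c\sqrt{\alpha/k}\;e^{-C\alpha/\kappa}.$$

*If $\min(\alpha,\kappa)$ exceeds an absolute constant, then $S$ may have any size at least $2\alpha$.*

Any predictor of order $\alpha$, even a randomized one, gets the sign of the transfer wrong with probability at least $1/2$ on one of these instances. Taking $k=2\alpha$ and using Theorem 2.2 gives the main result. (When $\alpha<2C_0\kappa$, the upper bound in (1) is trivial.)

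**Corollary 3.2.** *Inequality (1) holds. For $\epsilon$ below an absolute constant, the smallest order that identifies the sign of every transfer of margin at least $\epsilon$ is $\Theta(\kappa\log(1/\epsilon))$.*

### 3.2 Analysis of the Construction

Replacing $\kappa$ by $\min(\kappa,2\alpha)$, we assume $\kappa\le2\alpha$ throughout the proof of Theorem 3.1.

**Ladders.** A *ladder* has a depth $1\le N\le2\alpha$, scales $J_0,\dots,J_N\in[1/2,2\alpha]$, and a strength $\gamma\in[\kappa/4,\kappa/2]$. Its coordinates are the sets $A\subseteq[k]$ with $|A|\le N$. With $t_n=\sqrt{(n+1)/J_n}$, put $H_0=I$ and

$$H_i=I+\gamma\sum_{n<N}\ \sum_{|A|=n,\ i\notin A}\frac{(e_{A\cup i}-t_ne_A)(e_{A\cup i}-t_ne_A)^\top}{1+t_n^2}. \tag{3}$$

For every task, take $X_i=H_i^{1/2}$ and $y_i=H_i^{-1/2}e_\emptyset$. The vectors in (3) have disjoint supports, so $I\preceq H_i\preceq\kappa I$.

The solution is described by the recurrence

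$$r_n=v_n+\frac{z-n}{J_n}\,r_{n+1}\quad(0\le n\le N),\qquad v_n=v_{n+1}+(z+1)h_nr_{n+1}\quad(0\le n<N). \tag{4}$$

Here $h_n=\gamma^{-1}\big(\frac1{n+1}+\frac1{J_n}\big)$, and the complex variable $z$ stands for the subset size. Start from $v_N=1$ and $r_{N+1}=0$, and let the polynomial $P(z)$ be the resulting value of $r_0$. From now on, $v_n(z)$ and $r_n(z)$ denote this solution divided by $P(z)$.

Write $\pi_n(z)=\prod_{l<n}(z-l)/J_l$. Unrolling (4) gives $r_0=\sum_n\pi_nv_n$. For an integer $j\ge N$ all terms are nonnegative, so

$$P(j)\ge\pi_N(j)>0. \tag{5}$$

For $0\le j<N$, the value $P(j)$ is a polynomial in $1/\gamma$ with constant term $\sum_n\pi_n(j)\ge1$. We can therefore choose $\gamma$ so that $P(j)\ne0$ for every integer $j\ge0$, and we always do.

**Atoms and cost.** Let $U_n=\pi_nv_n^2$ for $n\le N$, and $V_n=\pi_{n+1}v_nv_{n+1}$ for $n<N$. The *atoms* are the rational functions $U_n$ and $\sqrt{J_n/(2\alpha)}\,V_n$, over all ladders. A function has *cost at most $M$* if it is a finite linear combination of atoms whose coefficients have absolute sum at most $M$. Complex coefficients are allowed.

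**Proof Overview.** Each atom is a quadratic form in the trained parameters. Functions of low cost can therefore be built into a validation loss.

**Lemma 3.3.** *Every atom lies in $[0,1]$ at integers $j\ge2\alpha$. Suppose $F$ has cost at most $M$ and vanishes at $0,\dots,\alpha$. If $|S|\ge2\alpha$ and $\operatorname{Re}F(|S|)\ge1/2$, then instances as in Theorem 3.1 exist with $\delta\ge\sqrt{\alpha/k}/(16M)$.*

We need such an $F$ with cost $Ce^{C\alpha/\kappa}$. Arbitrary values can be interpolated, but at a larger cost.

**Lemma 3.4.** *Every function on $\{0,\dots,2\alpha\}$ bounded by $1$ agrees there with a function of cost at most $(2\alpha)^C\exp(C\alpha\kappa^{-1/3})$.*

Holomorphic functions can be approximated much more cheaply. Let $\mathbb D(J)=\{z:|z+1|\le J\}$.

**Lemma 3.5.** *Let $J\in[\frac54\alpha,\frac32\alpha]$, let $N$ be even, and suppose that*

$$w=\max\Big(\frac{\alpha}{\kappa N},\frac N\alpha\Big)^{1/24}$$

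*is below a small absolute constant. Let $G$ be holomorphic near $\mathbb D(J)$, with $|G|\le1$ on $\mathbb D(J)$ and $G'(-1)=0$. Then there is a rational function $G^\sharp$ such that:*

1. *$G-G^\sharp$ is holomorphic near $\mathbb D(e^{-w}J)$, is bounded there by $e^{-Nw/4}$, and vanishes to order at least two at $-1$;*
2. *$G^\sharp-G(-1)$ has cost at most $e^{CNw^2}$;*
3. *$|G^\sharp(j)|\le e^{-N/5}$ for all integers $j\ge2\alpha$.*

We first apply Lemma 3.5 to $G=1$ with $N\asymp\alpha/\kappa$. We then apply it to each successive residual, doubling the depth every time. The gain $e^{-Nw/4}$ of one stage exceeds the cost of the next, so only the first stage is expensive. At depth $N\asymp\alpha$ the residual is $e^{-c\alpha}$, and Lemma 3.4 removes it exactly. The sum equals $1$ on small subsets and is close to $0$ on large ones. Appendices A.2–A.5 give the details.

**Remark 3.6.** The dimension must grow with $\alpha$. In dimension $p$, Cramer's rule writes $f$ as a ratio of polynomials of degree at most $2p$ in the task indicators. Cross-multiplying shows that two such instances agree everywhere once they agree on all subsets of size at most $4p$.

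## 4 Beyond Least Squares

**Convex losses.** Suppose that $L_i\ge0$, $L_i(0)\le1$ and $2I\preceq\nabla^2L_i\preceq2\kappa I$. Suppose also that the validation loss is $4$-Lipschitz on the unit ball. After scaling, this class includes ridge-regularized logistic regression.

**Proposition 4.1.** *For such losses, if $\kappa\le\alpha\le|S|$ and $T$ is a uniform $\alpha$-subset of $S$, then $\mathbb E|f(T)-f(S)|\le C\sqrt{\kappa/\alpha}$.*

The class contains all $\kappa$-regular instances. By Theorem 3.1, for $\kappa\ge2$ its minimax error therefore tends to zero if and only if $\alpha/\kappa\to\infty$.

**Analytic learners.** Call a learner *$\rho$-analytic*, for $0<\rho\le1$, if $f(T)=\Psi(\mathbf 1_{T^+}/|T^+|)$ for a function $\Psi$ that is holomorphic and bounded by $1$ on the complex vectors within $\ell_1$-distance $\rho$ of the probability simplex. Convexity is not required.

**Theorem 4.2.** *For every $\rho$ there are $c_\rho,C_\rho>0$ such that a predictor of order $\alpha$ achieves $|\hat f(S)-f(S)|\le C_\rho e^{-c_\rho\alpha}$ for all $k$, all $S$ and all $\rho$-analytic learners.*

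For example, run gradient descent on $\sum_iw_iL_i$ from a fixed initialization, with step sizes summing to $\tau$. Suppose the gradients and the validation loss extend holomorphically to the complex $b$-neighborhood of a convex set containing all real trajectories. Suppose that on this neighborhood $\|\nabla L_i\|\le G$, $\|\nabla^2L_i\|\le L$, and the validation loss is bounded by $1$.

A weight perturbation of $\ell_1$-size $\rho$ moves the iterates by at most $\rho G\tau e^{L\tau}$, by the discrete Grönwall inequality. So the learner is $\rho$-analytic with $\rho=\min(1,be^{-L\tau}/(G\tau))$. This applies to networks with analytic activations and task-specific heads, although the resulting $c_\rho$ can be very small.

## 5 Related Work

**Task Affinities and Surrogate Models.** Our question comes from the fixed-size design of Li, Nguyen and Zhang (2023), which builds on datamodels (Ilyas et al., 2022). Saunshi et al. (2023) study linear datamodels through Fourier analysis under a fixed sampling distribution. Later work uses kernel surrogates (Zhang, Duan and Zhang, 2026) and ensembles (Ayman, Mukhopadhyay and Laszka, 2026). Theorem 3.1 applies to any of these models when it is fitted only to the outcomes of small subsets. It does not apply to methods that inspect full-scale training, such as those of Fifty et al. (2021) and Gunn (2026).

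**Extrapolation and Bias Correction.** Combining subsample sizes with signed weights is a classical idea. It is the generalized jackknife of Schucany, Gray and Owen (1971), studied at high order by Jiao and Han (2020) and Koltchinskii and Li (2023). Zhang, Duchi and Wainwright (2013) use a first-order version for averaged estimators, and Bach (2021) studies other uses in learning. Demanet and Townsend (2019) analyze the extrapolation of analytic functions from noisy values. Our contribution on this side is the dimension-free exponent $\alpha/\kappa$ and the recovery of full-scale scores. We know of no earlier matching lower bound from exact observations.

**Squared Solutions of Recurrences.** Recurrence (4) is related to the multipoint continued fractions of Ismail and Masson (1995). Expanding a function in squares of solutions is an idea from inverse spectral theory (Borg, 1946; Kaup, 1976). We prove the identity that we need directly.

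**Statistical Limits of Multitask Learning.** Hanneke and Kpotufe (2022), Hanneke and Xu (2026), and Chakraborty and Maity (2026) bound the price of not knowing which sources are relevant. Their obstacle is a limited number of examples. In our setting the datasets are fixed and all observations are exact. The only limit is the number of tasks trained together.

## 6 Conclusion

For least squares, the subset size needed to predict higher-order transfer is set by the spread of the task curvatures, and it does not grow with the number of tasks. Below order $\kappa$, no surrogate can identify the sign of transfer in the worst case. Above it, linear surrogates at several sizes attain the optimal exponential rate.

Several questions remain. The constants in the two exponents of (1) do not match. Our hard instances have exponential dimension, and their margin loses a factor $\sqrt{\alpha/k}$ when $k\gg\alpha$. We do not know whether either feature is necessary. The sharp rate for neural networks is also open.

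## References

- Ayman, A., Mukhopadhyay, A. and Laszka, A. (2026). Ensemble prediction of task affinity for efficient multi-task learning. arXiv:2602.18591.
- Bach, F. (2021). On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*
- Borg, G. (1946). Eine Umkehrung der Sturm–Liouvilleschen Eigenwertaufgabe. *Acta Math.*
- Caruana, R. (1997). Multitask learning. *Machine Learning.*
- Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.*
- Fifty, C., Amid, E., Zhao, Z., Yu, T., Anil, R. and Finn, C. (2021). Efficiently identifying task groupings for multi-task learning. *NeurIPS.*
- Gunn, S. (2026). How to sketch a learning algorithm. arXiv:2604.07328.
- Hanneke, S. and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Ann. Statist.*
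- Hanneke, S. and Xu, M. (2026). When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774.
- Ilyas, A., Park, S. M., Engstrom, L., Leclerc, G. and Madry, A. (2022). Datamodels: Predicting predictions from training data. *ICML.*
- Ismail, M. E. H. and Masson, D. R. (1995). Generalized orthogonality and continued fractions. *J. Approx. Theory.*
- Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory.*
- Kaup, D. J. (1976). Closure of the squared Zakharov–Shabat eigenstates. *J. Math. Anal. Appl.*
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
- Li, D., Nguyen, H. L. and Zhang, H. R. (2023). Identification of negative transfers in multitask learning using surrogate models. *TMLR.*
- Saunshi, N., Gupta, A., Braverman, M. and Arora, S. (2023). Understanding influence functions and datamodels via harmonic analysis. *ICLR.*
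- Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *JASA.*
- Standley, T., Zamir, A., Chen, D., Guibas, L., Malik, J. and Savarese, S. (2020). Which tasks should be learned together in multi-task learning? *ICML.*
- Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *JMLR.*
- Zhang, Z., Duan, M. and Zhang, H. R. (2026). Efficient estimation of kernel surrogate models for task attribution. arXiv:2602.03783.

## A Complete Proofs

### A.1 Proof of Theorem 2.2

**Proof of Lemma 2.3.** Put $D=d/2$ and $H=\frac1s\sum_{i\in S^+}H_i\succeq I$. Let $b_i=X_i^\top(y_i-X_i\beta_S)$. Optimality of $\beta_S$ gives

$$\sum_{S^+}b_i=0,\qquad \sum_{S^+}\|b_i\|^2\le\kappa\sum_{S^+}L_i(\beta_S)\le2\kappa s,\qquad\|b_i\|\le2\kappa .$$

Set $A_i=H^{-1/2}H_iH^{-1/2}$ and $a_i=H^{-1/2}b_i$. Then $\|A_i\|\le\kappa$ and $\sum_iA_i^2\preceq\kappa sI$.

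For $w\in\mathbb R^{S^+}$, let $u_i=(w_i-1)/s$, $A=\sum_iu_iA_i$ and $a=\sum_iu_ia_i$. Define

$$\bar\beta(w)=\beta_S+H^{-1/2}\sum_{l<D}(-A)^la,\qquad \Phi(w)=\|\tilde X\bar\beta(w)-\tilde y\|^2 .$$

This polynomial has degree at most $d$ and satisfies claim 1.

Now take $w=\mathbf 1_{T^+}/q$, and let $H_T=\frac1t\sum_{T^+}H_i=H^{1/2}(I+A)H^{1/2}$. The normal equations read $H_T(\beta_T-\beta_S)=H^{1/2}a$. Thus the error $e=\beta_T-\bar\beta(w)$ obeys

$$H_Te=H^{1/2}(-A)^Da,\qquad |f(T)-\Phi(w)|\le4\|e\|+\|e\|^2. \tag{6}$$

*Step 1: moments.* For $x\in[2/\alpha,4/\alpha]$ we have $\alpha/5\le t\le\alpha/2$. Put $\rho=\sqrt{sx}$ and $\chi_i=(\mathbf 1\{i\in T\}-q)/\sqrt{q(1-q)}$. Expand vector-valued functions of $T$ in the orthonormal product basis, as $Z=\sum_{B\subseteq S}Z_B\chi_B$. We have $u_0=x$, and for $i\in S$,

$$su_i=\rho\chi_i,\qquad su_i\chi_i=\rho+(\rho^2-1)\chi_i .$$

Let $m=3D+3$ and $\eta=m\kappa/t\le15/C_0$. Suppose matrices $M_i$ satisfy $\|M_i\|\le2\kappa$, and both $\sum M_i^\top M_i$ and $\sum M_iM_i^\top$ have norm at most $2\kappa s$. On functions of degree less than $m$, multiplication by $\sum_iu_iM_i$ has three parts.

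- The degree-raising part has coefficients $\frac\rho s\sum_{i\in B}M_iZ_{B\setminus i}$. Its norm is at most $\sqrt{2m\kappa x}\le\sqrt{2\eta}$ by Cauchy–Schwarz.
- The degree-lowering part is the adjoint of the raising part for the matrices $M_i^\top$. It has the same bound.
- The remaining part multiplies $Z_B$ by $xM_0+\frac{\rho^2-1}s\sum_{i\in B}M_i$. Its norm is at most $2\eta$.

The total norm is at most $\varrho=5\sqrt\eta$, which is small when $C_0$ is large.

The families $(A_i)$ and $(a_i)$ meet these conditions, as do their tensor products with identity matrices. For $l\le D$, the function $(A^la)^{\otimes3}$ arises from the constant $1$ by $3(l+1)\le m$ such multiplications. Hence $\|A^la\|_{L^6}\le\varrho^{l+1}$. In particular, $\|e\|_{L^6}\le2+\sum_l\varrho^{l+1}\le3$.

*Step 2: an energy estimate.* Write $\|v\|_M^2=v^\top Mv$, and let $Q=\mathbb E\|e\|_{H_T}^2$. Since $\chi_i=\rho$ on the event $i\in T$,

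$$Q\ge\frac1s\sum_{i\in S}\sum_{B\not\ni i}\|e_B+\rho\,e_{B\cup i}\|_{H_i}^2 .$$

For $i\in S\setminus B$, use $\|e_B\|_{H_i}^2\le2\|e_B+\rho e_{B\cup i}\|_{H_i}^2+2\rho^2\kappa\|e_{B\cup i}\|^2$. For $i\in B\cup\{0\}$, use $H_i\preceq\kappa I$. Summing gives

$$\sum_{|B|\le D+1}\|e_B\|_H^2\le2Q+(D+2)\kappa\Big(2x+\frac1s\Big)\mathbb E\|e\|^2\le 2Q+\mathbb E\|e\|^2=:E .$$

The function $A^Da$ has degree at most $D+1$. So (6) and Cauchy–Schwarz give $Q\le\varrho^{D+1}\sqrt E$.

We have $H_T\succeq I/2$ unless $|T|<t/2$, an event of probability at most $e^{-t/8}$. By Hölder's inequality, $\mathbb E\|e\|^2\le2Q+9e^{-t/12}$. Therefore $E\le4\varrho^{D+1}\sqrt E+9e^{-t/12}$, and

$$\|e\|_{L^2}\le\sqrt E\le4\varrho^{D+1}+3e^{-t/24}.$$

Also $\mathbb E\|e\|^4\le\|e\|_{L^2}\|e\|_{L^6}^3\le27\|e\|_{L^2}$, and $\Pr(|T|>\alpha)\le e^{-\alpha/6}$. With (6), these bounds prove claim 2 when $C_0$ is large.

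*Step 3: removing one task.* Identity (6) also holds with $q=1$ and $T=S\setminus\{i\}$. In that case $H_T\succeq I$ and $H_Te=-(H_iH^{-1}/s)^Db_i/s$. So $\|e\|\le(\kappa/s)^D\|b_i\|/s\le1$. Claim 3 follows since $\kappa/s\le1/4$.

The same identity with $D=0$ gives $\|\beta_{S\setminus\{i\}}-\beta_S\|\le\|b_i\|/s$. The validation loss is $4$-Lipschitz on the unit ball, so $\|\Delta\|\le4\sqrt{2\kappa/s}$. ∎

**Proof of Lemma 2.4.** Take a monomial of degree $m$ whose source variables form the set $B$. At $\mathbf 1_{T^+}/q$ it equals $q^{-m}\mathbf 1\{B\subseteq T\}$, so its mean is $(1+sx)^{m-|B|}$. Its $i$-th score, multiplied by $q$, equals the same polynomial if $i\in B$ and zero otherwise. The lemma follows by linearity. ∎

**Proof of Theorem 2.2.** Let $R(T)=f_\alpha(T)-\Phi(\mathbf 1_{T^+}/q)$. Its mean is at most $\|R\|_{L^2}$ in absolute value. By Bessel's inequality, $q$ times its score vector has norm at most

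$$\sqrt{q/(1-q)}\,\|R\|_{L^2}\le\sqrt{\alpha/(2s)}\,\|R\|_{L^2}.$$

Lemmas 2.3 and 2.4, together with $\sum_l|\lambda_l|\le6^d$, now give the first two bounds. One sample in step 2 of Algorithm 1 has second moment at most $16$ for the mean, and at most $16sq/(1-q)\le8\alpha$ for the score vector. This gives the sampling errors. ∎

### A.2 Proof of Lemma 3.3

For $j\ge N$, all $v_n(j)$ and $r_n(j)$ are nonnegative, $v_n(j)$ decreases in $n$, and $\sum_n\pi_n(j)v_n(j)=1$. Hence $U_n(j),V_n(j)\in[0,1]$, which proves the first statement.

*Solving a ladder.* Let $|T|=j$, and put $m_n=t_0\cdots t_{n-1}$, so that $\binom jnm_n^2=\pi_n(j)$. We claim that

$$\beta_T(A)=m_{|A|}\,v_{|A|}(j)\,\mathbf 1\{A\subseteq T\}.$$

The normal equations are $\sum_{T^+}H_i\beta=(j+1)e_\emptyset$. They hold at every $A\not\subseteq T$, because tasks in $T$ do not change $A\setminus T$. At $A\subseteq T$ of size $n$, use $\gamma/(1+t_n^2)=1/((n+1)h_n)$ and the second equation of (4). The left side becomes

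$$(j+1)\,m_n\Big(v_n+\frac{j-n}{J_n}r_{n+1}-r_n\mathbf 1\{n\ge1\}\Big).$$

By the first equation of (4), this is $(j+1)\mathbf 1\{n=0\}$, which proves the claim. Consequently,

$$U_n(j)=\sum_{|A|=n}\beta_T(A)^2,\qquad V_n(j)=\frac{t_n}{n+1}\sum_{|A|=n,\ i\notin A}\beta_T(A)\,\beta_T(A\cup i).$$

The incidence matrix between levels $n$ and $n+1$ has norm $\sqrt{(n+1)(k-n)}$. So each atom is a quadratic form in $\beta_T$ whose matrix does not depend on $T$ and has norm at most $\sqrt{k/\alpha}$.

*Building the instances.* Atoms are real at nonnegative integers, so we may replace the coefficients $b_\nu$ of $F$ by their real parts. We may also decrease $M$ to $\sum_\nu|b_\nu|$. Form the direct sum of one ladder per atom, scaling the labels of the $\nu$-th ladder by $\frac12\sqrt{|b_\nu|/M}$. Its solution satisfies $\|\beta_T\|\le\|\beta_\emptyset\|=1/2$. There is a symmetric block-diagonal $W$ with $\|W\|\le1$ and

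$$\beta_T^\top W\beta_T=\sqrt{\alpha/k}\;F(|T|)/(4M).$$

Take two copies of this space, with validation losses $\frac12\beta^\top(I+W)\beta$ and $\frac12\beta^\top(I-W)\beta$. In instance $+$, the sources have the ladder Hessians on the first copy and identity Hessians on the second. In instance $-$, the roles are reversed. On the identity copy, the sources have the target's labels, so the solution there stays at $\beta_\emptyset$. Since $F(0)=0$, these two copies contribute

$$\tfrac12\big(\|\beta_T\|^2+\|\beta_\emptyset\|^2\big)\pm\sqrt{\alpha/k}\;F(|T|)/(8M)$$

to $f^\pm(T)$.

From $\emptyset$ to $S$, the first term decreases by an amount in $[0,1/8]$. To cancel this decrease, add one coordinate with unit features, source labels $0$, and target training and validation labels $a$. It contributes $a^2(|T|/(|T|+1))^2$. Some $a^2\le1/2$ gives exact cancellation at $S$, and all label norms remain at most $1$. The two instances have the required properties. ∎

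### A.3 An Expansion in Atoms, and the Proof of Lemma 3.4

Fix a ladder and $0<\tau\le1$. Let $B=\max_n2\alpha/J_n$ and $\sigma_n=(z-n)/J_n$. Define

$$\Gamma(z)=\prod_{n<N}(1+\tau)\Big(1+\frac{|z+1|h_n}\tau\Big)\max\big(|\sigma_n|,|\sigma_n|^{-1}\big).$$

Since $\log(1+a)\le\sqrt a$ for $a\ge0$,

$$\log\Gamma(z)\le N\tau+\sum_{n<N}\sqrt{|z+1|h_n/\tau}+\sum_{n<N}\big|\log|\sigma_n|\big|. \tag{7}$$

**Lemma A.1.** *Suppose $|z+1|\le4\alpha$ and $|z-n|\ge J_n/2$ for $0\le n\le N$. Then $|P(z)|\le\Gamma(z)/\tau$. Moreover, there is a rational function $O_0(j)$, independent of $z$, such that*

$$K_z(j)=\frac{(j+1)^2}{j-z}-\frac{(z+1)^2}{j-z}\cdot\frac{\pi_{N+1}(j)P(z)^2}{\pi_{N+1}(z)P(j)^2}-J_0O_0(j)$$

*is a combination of the atoms of this ladder. Its coefficients are continuous in $z$ and have absolute sum at most $C\alpha(BN)^3\Gamma(z)^2/\tau^2$.*

**Proof.** *The identity.* Here $j$ is a complex variable, and $v_n,r_n$ are evaluated at $j$. Let $\tilde v_n,\tilde r_n$ solve (4) at $z$ in the forward direction, starting from $\tilde v_0=1$ and $\tilde r_0=0$. Define

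$$p_n=v_n+(j+1)r_{n+1}/J_n,\qquad O_n=\pi_{n+1}(j)\,p_n^2 .$$

Define $\tilde p_n,\tilde O_n,\tilde U_n$ in the same way from the forward solution, with $z$ in place of $j$. By (4),

$$(j-n)p_n=(j+1)r_n-(n+1)v_n, \tag{8}$$

and likewise for the forward solution.

Let $\omega_n=(j+1)r_n\tilde v_n-(z+1)\tilde r_nv_n$, with the conventions $v_{N+1}=v_N$ and $\tilde v_{N+1}=\tilde v_N$. Equations (8) and (4) give

$$\omega_n=(j-n)p_n\tilde v_n-(z-n)\tilde p_nv_n,\qquad \omega_{n+1}=J_n(p_n\tilde v_n-\tilde p_nv_n).$$

Apply $(aX-bY)^2-ab(X-Y)^2=(a-b)(aX^2-bY^2)$ with $a=j-n$ and $b=z-n$. Multiply by $\pi_n(j)\pi_n(z)$ and sum over $n$. The left side telescopes:

$$\omega_0^2-\pi_{N+1}(j)\pi_{N+1}(z)\,\omega_{N+1}^2=(j-z)\sum_{n=0}^NJ_n\big(O_n\tilde U_n-U_n\tilde O_n\big).$$

Here $\omega_0=j+1$ and $\omega_{N+1}=-(z+1)\tilde r_{N+1}/P(j)$. At $j=z$ we have $\omega_n=\sigma_n\omega_{n+1}$, which shows that $\pi_{N+1}(z)\tilde r_{N+1}=-P(z)$. Since $\tilde U_0=1$, we obtain

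$$K_z=\sum_{n=1}^NJ_n\tilde U_n\,O_n-\sum_{n=0}^NJ_n\tilde O_n\,U_n. \tag{9}$$

*The cost of $O_n$.* Let $\eta_n=1/(J_nh_n)$ for $n<N$, and let $\eta_N=0$. Then $p_n=(1+\eta_n)v_n-\eta_nv_{n+1}$. For $n\ge1$, equation (8) reads $(j-n)p_n=(v_{n-1}-v_n)/h_{n-1}-(n+1)v_n$. Hence

$$O_n=\frac{1+\eta_n}{J_n}\Big(\frac{V_{n-1}-U_n}{h_{n-1}}-(n+1)U_n\Big)-\eta_n\big((1+\eta_n)V_n-\eta_nU_{n+1}\big).$$

Because $\gamma\le\alpha$, every $1/h_n$ is at most $\alpha N$. So $O_n$ has cost at most $CB^3N^2$.

*The coefficients.* The map $(v_{n+1},r_{n+1})\mapsto(v_n,r_n)$ in (4) is

$$\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&0\\0&\sigma_n\end{pmatrix}\begin{pmatrix}1&(z+1)h_n\\0&1\end{pmatrix}.$$

Use the norm $\max(|v|,\tau|r|)$. The left factor and its inverse have norm at most $1+\tau$. The right factor and its inverse have norm at most $1+|z+1|h_n/\tau$. Running backward from $(1,1)$ gives $\tau|P(z)|\le\Gamma$. Running forward from $(1,0)$ gives

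$$|\pi_n(z)|^{1/2}\max(|\tilde v_n|,\tau|\tilde r_n|)\le\Gamma\qquad(n\le N).$$

Thus $J_n|\tilde U_n|\le2\alpha\Gamma^2$. By (8) and $|z-n|\ge\alpha/B$,

$$J_n|\tilde O_n|=|\pi_n(z)|\,\frac{|(z+1)\tilde r_n-(n+1)\tilde v_n|^2}{|z-n|}\le\frac{C\alpha B\,\Gamma^2}{\tau^2}.$$

Substituting into (9) completes the proof. ∎

**Proof of Lemma 3.4.** Fix $j_0\in\{0,\dots,2\alpha\}$. Use the ladder with $N=2\alpha$ and $J_n=\max(|n-j_0|,1/2)$. The circle $|z-j_0|=1/2$ meets the conditions of Lemma A.1. At integers $0\le j\le N$ we have $\pi_{N+1}(j)=0$, so

$$-\frac1{2\pi\mathrm i}\oint K_z(j)\,dz=(j_0+1)^2\,\mathbf 1\{j=j_0\}.$$

Take $\tau=\kappa^{-1/3}$. The three terms of (7) are at most $2\alpha\tau$, $C\alpha/\sqrt{\kappa\tau}$ and $C\log(2\alpha)$. Also $B\le4\alpha$. The integral therefore has cost at most $(2\alpha)^C\exp(C\alpha\kappa^{-1/3})$. A linear combination over $j_0$ proves the lemma. ∎

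### A.4 Proof of Lemma 3.5

Use a ladder of depth $N$ with every $J_n=J$, so that $B\le2$. Put $\zeta=(z+1)/J$, $u=w^2$ and $\tau=u^4$. Since $\kappa\le2\alpha$, we have $1/N\le2u^{12}$. Hence fixed powers of $N$ and $1/u$ are at most $e^{CNu^4}$.

We have $h_n\le8/(\kappa(n+1))$. On a circle $|\zeta|=e^{-b}$ with $0\le b\le2u$, we also have $|\log|\sigma_n||\le b+CN/\alpha$. Lemma A.1 applies on these circles, and (7) gives

$$\log\Gamma\le Nb+CNu^4. \tag{10}$$

*Removing the interior zeros of $P$.* By (10) and the maximum principle, $|P|\le e^{CNu^4}$ on $|\zeta|\le1$. At $z=-1$, the unnormalized recurrence has $v_n=1$ and $r_n=1-(n+1)r_{n+1}/J\in[0,1]$. So $P(-1)\ge1-1/J\ge1/2$.

Let $\zeta_1,\dots,\zeta_m$ be the zeros of $P$ in $|\zeta|\le e^{-u}$, with multiplicity. Jensen's formula gives $m\le CNu^3$. Write $P=QZ$ with $Q=\prod_i(\zeta-\zeta_i)$. On the unit circle $|Q|\ge(u/2)^m$, so

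$$|Z|\le e^{CNu^2}\quad\text{on }|\zeta|\le1 .$$

The polynomial $Z$ has no zeros in $|\zeta|\le e^{-u}$, and $|Z|\ge1/2$ at $\zeta=0$. Apply Harnack's inequality on that disc to the nonnegative harmonic function $CNu^2-\log|Z|$. This gives

$$|Z|\ge e^{-CNu}\quad\text{on }|\zeta|\le e^{-2u}. \tag{11}$$

Let $Y$ consist of the terms of degree less than $N/2$ in the Taylor series of $GZ^2$ at $\zeta=0$. Every coefficient of that series is at most $e^{CNu^2}$ in modulus. Define

$$G^\sharp=\frac Y{Z^2}=\frac R{P^2},\qquad R=YQ^2,\qquad\deg R\le N/2+2m\le N .$$

*Claim 1.* On $|\zeta|\le e^{-w}$, the Taylor tail and (11) give $|G-G^\sharp|\le e^{CNw^2-Nw/2}\le e^{-Nw/4}$. The difference vanishes to order at least $N/2\ge2$ at $z=-1$.

*Claim 2.* Integrate over the circle $|\zeta|=e^{-2u}$, which encloses the points $z=-1,0,\dots,N$. For generic complex $j$ inside this circle,

$$-\frac1{2\pi\mathrm i}\oint\frac{G^\sharp(z)}{(z+1)^2}\,K_z(j)\,dz=G^\sharp(j)-G(-1). \tag{12}$$

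To see this, consider the three terms of $K_z$.

- The first gives the right side by the residue theorem, because $G^\sharp(-1)=G(-1)$ and $(G^\sharp)'(-1)=0$.
- The second is a multiple of $R(z)/(\pi_{N+1}(z)(j-z))$. All its poles are inside the circle and it is $O(|z|^{-2})$ at infinity, so its integral is zero.
- The third integrates to a multiple of $(G^\sharp)'(-1)=0$.

Both sides of (12) are rational in $j$, so (12) is an identity of rational functions. On the contour, $|G^\sharp|$ and $\Gamma$ are at most $e^{CNu}$, and $\oint|z+1|^{-2}|dz|\le C/\alpha$. By Lemma A.1, the cost is at most $e^{CNu}=e^{CNw^2}$.

*Claim 3.* On the unit circle $|R|\le e^{CNu}$. The maximum principle for $R/\zeta^N$ outside the unit disc gives $|R(j)|\le e^{CNu}((j+1)/J)^N$ for $j\ge2\alpha$. By (5), $P(j)\ge((j-N)/J)^N$. Therefore

$$|G^\sharp(j)|\le e^{CNu}\Big(\frac{(j+1)J}{(j-N)^2}\Big)^N\le e^{CNu}(4/5)^N\le e^{-N/5}.\qquad∎$$

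### A.5 Proof of Theorem 3.1

We choose a small absolute constant $\nu$, and then a large absolute constant $\kappa_0\ge4/\nu^2$.

If $\kappa<\kappa_0$, apply Lemma 3.4 to $\mathbf 1\{j=2\alpha\}$. The cost is at most $e^{C\alpha}\le e^{C\kappa_0\alpha/\kappa}$. Lemma 3.3 then proves the theorem for $|S|=2\alpha$.

Now let $\kappa_0\le\kappa\le2\alpha$. Put $N_l=2^{l+1}\lceil\alpha/(\nu\kappa)\rceil$. Then $N_0\le4\alpha/(\nu\kappa)\le\nu\alpha$. Let $L$ be the last index with $N_L\le\nu\alpha$, and let $w_l$ be the value of $w$ in Lemma 3.5 for $N=N_l$.

The sum $\sum_{l\le L}w_l$ is bounded by two geometric series, each with largest term at most $\nu^{1/24}$. For small $\nu$ it is at most $\log(6/5)$. Hence the radii

$$J^{(0)}=\tfrac32\alpha,\qquad J^{(l+1)}=e^{-w_l}J^{(l)}$$

stay at least $\frac54\alpha$.

Start with $G_0=1$ and $M_0=1$. At stage $l$, apply Lemma 3.5 to $G_l/M_l$ on $\mathbb D(J^{(l)})$, and multiply the result by $M_l$ to obtain $G_l^\sharp$. Set

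$$G_{l+1}=G_l-G_l^\sharp,\qquad M_{l+1}=e^{-N_lw_l/4}.$$

By claim 1, $|G_{l+1}|\le M_{l+1}$ on $\mathbb D(J^{(l+1)})$, and $G_{l+1}(-1)=G_{l+1}'(-1)=0$. So the iteration can continue.

The function $G_0^\sharp-1$ has cost at most $e^{CN_0}\le e^{C\alpha/\kappa}$. For $l\ge1$ we have $w_{l-1}\ge w_l/2$, so for small $\nu$ the cost of $G_l^\sharp$ is at most

$$\exp\big(CN_lw_l^2-N_lw_l/16\big)\le\exp(-N_lw_l/32).$$

These costs sum to at most a constant, since $w_l\ge(2N_l)^{-1/24}$.

Because $N_L\ge\nu\alpha/2$, the last residual satisfies $|G_{L+1}|\le e^{-c\alpha}$ on $\mathbb D(\frac54\alpha)$. This disc contains $0,\dots,\alpha$. Lemma 3.4 provides a function $\phi$ that equals $G_{L+1}$ at these points and has cost at most

$$(2\alpha)^C\exp\big(C\alpha\kappa^{-1/3}-c\alpha\big)\le1/4 .$$

The last inequality holds for large $\kappa_0$, because $2\alpha\ge\kappa\ge\kappa_0$.

Finally, let $F=1-\sum_{l\le L}G_l^\sharp-\phi$. Its cost is at most $Ce^{C\alpha/\kappa}$. At $0,\dots,\alpha$ it equals $G_{L+1}-\phi=0$. For every integer $j\ge2\alpha$, claim 3 and the bound on atoms give

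$$|F(j)-1|\le\sum_le^{-N_l/5}+\tfrac14\le\tfrac12,$$

since $N_0\ge1/\nu$. Lemma 3.3 completes the proof. ∎

### A.6 Proofs for Section 4

**Proof of Proposition 4.1.** Let $s=|S|$ and $b_i=\nabla L_i(\beta_S)$, so that $\sum_{S^+}b_i=0$. Strong convexity gives $\|\beta_T\|\le1$ for every $T$. Smoothness and nonnegativity give $\|\nabla L_i\|^2\le4\kappa L_i$. Hence $\sum_i\|b_i\|^2\le8\kappa s$ and $\|b_0\|\le4\kappa$.

The vector $\sum_{T^+}b_i$ has mean $(1-\alpha/s)b_0$ and total variance at most $8\kappa\alpha$. By strong convexity,

$$\mathbb E\|\beta_T-\beta_S\|\le\frac{\mathbb E\|\sum_{T^+}b_i\|}{2(\alpha+1)}\le\frac{2\kappa}\alpha+\sqrt{\frac{2\kappa}\alpha}.$$

The Lipschitz condition finishes the proof. ∎

**Proof of Theorem 4.2.** We may assume that $s>\alpha$ and that $\alpha$ is large in terms of $\rho$. Let $\bar\Psi(w)=\Psi(w/\sum_iw_i)$. This function is holomorphic and bounded by $1$ within $\ell_1$-distance $\rho/8$ of every nonnegative vector of total mass at least $1/2$.

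Let $\Omega\subset\mathbb C$ be the open $\rho/40$-neighborhood of $[0,1]$. Choose a conformal map $\varphi$ from the unit disc onto $\Omega$ with $\varphi(0)=0$ and $\varphi(r)=1$, where $r=r(\rho)\in(0,1)$. With $\bar w=\mathbf 1_{S^+}/s$, expand

$$\bar\Psi(\bar w+\varphi(\omega)u)=\sum_la_l(u)\,\omega^l .$$

Each $a_l$ is a polynomial of degree at most $l$ in $u$. The polynomial $\Phi=\sum_{l\le d}a_lr^l$ equals $f(S)$ at $u=0$.

Sample $T$ as in Section 2.2, with $t\ge d\ge1$, and put $u=\mathbf 1_{T^+}/t-\bar w$. Then $\|u\|_1\le3+|T|/t$. If $t/2\le|T|\le2t$, the expanded function is holomorphic and bounded by $1$ on the unit disc. In that case $|f(T)-\Phi|\le r^d/(1-r)$.

The complementary event has probability at most $2e^{-t/8}$. The Schwarz lemma gives $|\varphi(\omega)|\le2|\omega|$, so Cauchy's estimate gives, for every $T$,

$$|a_l|\le\big(16(4+|T|/t)/\rho\big)^l\le(64/\rho)^le^{l|T|/(4t)}.$$

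The binomial moment generating function then yields $\|\Phi\|_{L^2}\le(C/\rho)^d$. Hence, when $2t\le\alpha$,

$$\mathbb E|f_\alpha(T)-\Phi|\le r^d/(1-r)+(C/\rho)^de^{-t/16}.$$

Use the predictor (2) with Chebyshev nodes on $[2/\alpha,B/\alpha]$. For a large constant $B=B(\rho)$, the weights satisfy $\sum_l|\lambda_l|\le r^{-d/2}$. On this interval, $\alpha/(B+1)\le t\le\alpha/2$. Take $d=\lfloor c'\alpha\rfloor$, with $c'=c'(\rho)$ small enough that $d\le t$ and the second term above is at most $r^d$. By Lemma 2.4, the error is at most $C_\rho r^{d/2}$. ∎
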